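\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[sc]{mathpazo}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtcolorbox{wbox}{colback=white}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\idle}{\mathrm{idle}}
\newcommand{\Barr}{\mathrm{Barrier}}

\title{Incentive Compatible School Choice in Two Rounds,\\
with an Optimal Bound on Idle Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A city computes the student-optimal stable matching of students to schools. Later, schools open, capacities grow or students leave. Gajulapalli, Liu, Mai and Vazirani showed how to restore stability after seats are added while re-allocating as few students as possible. They also showed that no incentive compatible mechanism can do so. We determine exactly how much stability must be given up.

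For $m$ schools, we give a deterministic polynomial time mechanism that is dominant strategy incentive compatible (DSIC) for students, creates no justified envy, and re-allocates only students whom every stable matching re-allocates. Its only departure from stability is that up to $\lfloor m/2\rfloor$ seats in total may be \emph{idle}, that is, empty although some student wants them. For every $m$, this bound is optimal among DSIC mechanisms that approximate the minimum number of re-allocations within any finite factor.

If new students arrive along with the new seats, no deterministic DSIC mechanism without justified envy achieves a finite factor. For the settings in which the city buys extra seats and moves nobody, we give mechanisms that are DSIC on all lists and optimal on complete lists, answering a question of the same authors.
\end{abstract}

\section{Introduction}

The Deferred Acceptance Algorithm \cite{GS} owes its place in school choice \cite{AS} to two properties: its output is stable, and no student gains by lying to it. Both concern a single round of admissions. In practice, seats become available after the first assignment has been announced, and a third goal appears: few children should have to change schools. Running the algorithm again can move almost everybody even when nobody needs to move.

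Gajulapalli, Liu, Mai and Vazirani \cite{GLMV} formulated four two-round settings and gave an optimal polynomial time mechanism for each. Only one of these mechanisms is incentive compatible. They named the other three settings as their main open problem, and gave examples showing that some requirement or assumption has to change in each. We address all three. Our results are of three kinds.
\begin{enumerate}
\item \textbf{Type B (re-allocations are minimized):} This is our main result. When seats are added, we obtain incentive compatibility without moving a single student unnecessarily and without justified envy. The cost is at most $\lfloor m/2\rfloor$ idle seats in a city with $m$ schools, however many students and new seats there are.
\item \textbf{Type A (re-allocations are forbidden):} On complete lists, incentive compatibility costs nothing.
\item \textbf{Lower bounds:} The bound $\lfloor m/2\rfloor$ is exact, and the idle seats cannot always be spread over the schools. The Type B result does not extend to the simultaneous arrival of seats and students.
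\end{enumerate}

\subsection{The model and the choice of relaxation}

There are two rounds, $\cR_1$ and $\cR_2$. As in \cite{GLMV}, the first mechanism $\cM_1$ always outputs the student-optimal stable matching $M$, and the task is to design the second mechanism $\cM_2$. We ask for the following.
\begin{enumerate}
\item \textbf{Incentives:} The pair $(\cM_1,\cM_2)$ is DSIC for students. In particular, a student cannot gain in $\cR_2$ by distorting the outcome of $\cR_1$.
\item \textbf{Fairness:} No student is refused by a school that admits someone it ranks lower.
\item \textbf{No needless moves:} In Type A no assigned student changes schools. In Type B she does so only if every stable matching of round $\cR_2$ would move her.
\item \textbf{Efficiency:} Both mechanisms run in polynomial time.
\end{enumerate}
Stability is fairness together with the absence of idle seats. In Type B we relax the second condition. This choice is forced: Theorem~\ref{thm:lower} shows that the first and third requirements already produce idle seats, even if the other two are dropped.

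\subsubsection{The four settings}

In Setting A1, the city adds seats to admit as many unassigned students as it can. In Setting A2, new students arrive as well. In Setting B1, new students arrive and capacities stay fixed; here the mechanism of \cite{GLMV} is already DSIC. In Setting B2, schools open and capacities grow. We also allow students to leave in Setting B2.

\subsection{Related work}

The closest work is \cite{GLMV}, from which we take the model and the notion of a barrier. Bredereck et al.\ \cite{BCKLN} and Boehmer, Heeger and Niedermeier \cite{BHN} find a closest stable matching in polynomial time after arbitrary changes to strict preferences, in one-to-one and many-to-one markets respectively. Bampis, Escoffier and Youssef \cite{BEY} optimize the first matching too, and Faenza, Foussoul and He \cite{FFH} study a stochastic second round. These are optimization results for given preferences. Gale, Marian and Pennock \cite{GMP} use barrier-like thresholds to repair a match with extra seats.

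Feigenbaum et al.\ \cite{FKLS} treat incentives in a second round caused by cancellations. They reduce movement through the choice of tie-breaking lotteries, in a large-market model. Our priorities are strict and fixed, and our guarantees hold on every instance.

Empty seats were traded for incentives by Kannan et al.\ \cite{KMRW}. In a single round, they use differential privacy to approach the school-optimal matching with an $\eta$-approximately truthful mechanism, allowing $\widetilde O(\sqrt m/\eta)$ empty seats per school. Small changes of capacity are also used by Nguyen and Vohra \cite{NV}, to obtain stable matchings with couples. The facts on fair matchings in Section~\ref{sec:fair} are known from the work of Blum, Roth and Rothblum \cite{BRR} and Wu and Roth \cite{WR}.

\subsection{Overview of the main ideas}

To avoid needless moves in Setting B2, it suffices to find a fair matching $F$ that gives no student more than her \emph{worst} stable school, and to let each student choose between $F$ and $M$. The difficulty is to compute such an $F$ truthfully while filling as many seats as possible.

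Split every student into two halves and withhold half a seat at every school. This wastes $m/2$ seats, which is the amount we are aiming for. Running Deferred Acceptance on the halves gives a stable allocation in the sense of Ba\"iou and Balinski \cite{BB}. However, giving each student the school of her better-placed half is not truthful. Her other half can start a chain of rejections that evicts the first, and she can prevent this by shortening her list.

We therefore run a \emph{separate} market for each student, in which she has only one half and everybody else has two. She receives the school that she gets in her own market. As with any rule that lets an agent choose from options determined by the others, truthfulness is then immediate. What needs proof is that the outcomes of these different markets fit together into a fair matching that respects the capacities. This follows from an exchange property, Lemma~\ref{lem:exchange}, which compares the markets of two students.

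For Type A, we identify the students who would be unassigned in $\cR_1$ whatever they reported. Among the students of $\cR_1$, only they are offered extra seats, and the barriers are computed without reading their lists.

\section{Preliminaries}

\subsection{Stable matchings and idle seats}

There is a set $S$ of $n$ students and a set $H$ of $m$ schools. School $h$ has capacity $c(h)$, and $c(T)=\sum_{h\in T}c(h)$ for $T\subseteq H$. Each student $s$ has a strict order $\succ_s$ on $H\cup\{\emptyset\}$, and each school $h$ has a strict order $\succ_h$ on $S\cup\{\emptyset\}$. If $s\succ_h t$, we say that $s$ \emph{outranks} $t$ at $h$. Partners ranked above $\emptyset$ are \emph{acceptable}, and we write only those when displaying a list. A list is \emph{complete} if every partner is acceptable.

A \emph{matching} $X$ maps each student to $\emptyset$ or to a mutually acceptable school, within the capacities. We write $X(h)$ for the set of students at $h$, and $X(T)$ for the set of students at schools in $T$. We write $X\succeq Y$ if $X(s)\succeq_s Y(s)$ for all $s$.

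Student $s$ \emph{wants} $h$ in $X$ if $h\succ_s X(s)$ and $s$ is acceptable to $h$. The matching $X$ is \emph{fair}, or free of justified envy, if
\[
t\in X(h)\ \text{ and }\ s\succ_h t \quad\Longrightarrow\quad X(s)\succeq_s h .
\]

\begin{definition}
An empty seat is \textbf{idle} if some student wants its school. Thus
\[
\idle(X)=\sum_{h\text{ wanted in }X}\bigl(c(h)-|X(h)|\bigr).
\]
A matching $X$ is \textbf{stable} if it is fair and $\idle(X)=0$.
\end{definition}

This is the usual notion of stability. A fair matching becomes stable once its idle seats are removed from the capacities.

The lists of the schools are fixed. Each student reports one list, and round $\cR_1$ uses only its restriction to the schools open at that time. A mechanism is \emph{DSIC} if, whatever the others report, no student can obtain a final assignment she prefers by misreporting. Mechanisms are deterministic unless we say otherwise. For a randomized mechanism, DSIC means that truth maximizes expected utility for every utility function consistent with the true list.

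\begin{theorem}[\cite{GS,DF,Roth82,Roth86}; see also \cite{GI}]\label{thm:classic}
\leavevmode
\begin{enumerate}
\item There are stable matchings $M$ (student-optimal) and $Z$ (school-optimal) with $M\succeq X\succeq Z$ for all stable $X$. Both can be found in $O(nm)$ time. Student-proposing Deferred Acceptance finds $M$, in whatever order the proposals are made.
\item The mechanism that outputs $M$ is DSIC.
\item (Rural Hospitals Theorem) All stable matchings assign the same set of students, and the same number of students to each school.
\end{enumerate}
\end{theorem}

\subsection{Fair matchings}\label{sec:fair}

Let $X\vee Y$ give each student the better of $X(s)$ and $Y(s)$. We include the short proofs of three basic facts.

\begin{lemma}\label{lem:dominate}
If $X$ is fair and $M$ is the student-optimal stable matching, then $M\succeq X$.
\end{lemma}
\begin{proof}
While some school has an idle seat, move to it the highest-ranked student who wants it. Each step preserves fairness, helps one student and harms none. The process ends in a stable matching $X'\succeq X$, and $M\succeq X'$.
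\end{proof}

\begin{lemma}\label{lem:join}
If $X$ and $Y$ are fair matchings, then so is $X\vee Y$.
\end{lemma}
\begin{proof}
Let $J=X\vee Y$, and let $t$ be the lowest-ranked student in a nonempty set $J(h)$. By symmetry, assume $X(t)=h$. Every $s\succ_h t$ has $J(s)\succeq_s X(s)\succeq_s h$. This proves fairness at $h$. It also shows that $J(h)\subseteq X(h)$, so the capacity of $h$ is respected.
\end{proof}

\begin{lemma}\label{lem:mono}
If $X$ and $Y$ are matchings and $Y\succeq X$, then $\idle(Y)\le\idle(X)$.
\end{lemma}
\begin{proof}
Let $W$ be the set of schools wanted in $X$. It contains every school wanted in $Y$. A student whose assignment changes goes to a school in $W$, so $X(W)\subseteq Y(W)$. Hence $\idle(Y)\le c(W)-|Y(W)|\le c(W)-|X(W)|=\idle(X)$.
\end{proof}

\section{Our Results, Setting by Setting}

From now on, $M$ is the student-optimal stable matching of round $\cR_1$, and $L$ is the set of students it leaves unassigned.

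\subsection{Settings A1 and A2}

A set $N$ of new students arrives and is inserted into the lists of the schools; in Setting A1, $N$ is empty. A \emph{stable extension} is an assignment $M'$ of $S\cup N$ that agrees with $M$ on $S\setminus L$ and is a stable matching for the capacities $\max\{c(h),|M'(h)|\}$. Three objectives are solved in \cite{GLMV}.
\begin{itemize}
\item $Max_L$ (Setting A1): admit as many students of $L$ as possible.
\item $Max_{N\cup L}$ (Setting A2): admit as many students of $N\cup L$ as possible.
\item $Min_NMax_L$ (Setting A2): admit as few students of $N$ as possible and, among such extensions, as many of $L$ as possible.
\end{itemize}
It is shown there that optimality on all lists conflicts with DSIC, and it is asked whether complete lists remove the conflict. They do, and incomplete reports need not even be forbidden.

\begin{theorem}\label{thm:A}
For each of the three objectives, there is a polynomial time mechanism $\cM_2$ that always outputs a stable extension, makes $(\cM_1,\cM_2)$ DSIC on arbitrary lists, and is optimal whenever the lists of all students and schools are complete.
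\end{theorem}

\subsection{Setting B2}

The capacities are $c_1$ in round $\cR_1$ and $c_2\ge c_1$ in round $\cR_2$. A new school has $c_1(h)=0$, and all $m$ schools have $c_2(h)\ge1$. A set of students, which does not depend on the reports, may leave between the rounds. A matching $M'$ of round $\cR_2$ \emph{re-allocates} a remaining student $s$ if $M(s)\ne\emptyset$ and $M'(s)\ne M(s)$. A \emph{minimum stable re-allocation} is a stable matching of round $\cR_2$ that re-allocates the fewest students.

\begin{theorem}[Main theorem]\label{thm:main}
In Setting B2 there is an $O(n^2m)$ time mechanism $\cM_2$ such that $(\cM_1,\cM_2)$ is DSIC and the output $M'$ has the following properties.
\begin{enumerate}
\item $M'$ is a fair matching for the capacities $c_2$, and no remaining student is worse off than in $M$.
\item Every student re-allocated by $M'$ is re-allocated by every stable matching of round $\cR_2$. In particular, $M'$ re-allocates no more students than a minimum stable re-allocation.
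\item $\idle(M')\le\min\{k,\lfloor m/2\rfloor\}$, where $k$ is the number of seats added or vacated by departures.
\end{enumerate}
\end{theorem}

Call $\cM_2$ \emph{conservative} if it re-allocates nobody (with probability one) whenever some stable matching of round $\cR_2$ re-allocates nobody. Any mechanism whose expected number of re-allocations is within a finite factor of the minimum is conservative.

\begin{theorem}\label{thm:lower}
For all $m$ and $k\le\lfloor m/2\rfloor$, there is an instance of Setting B2 with $m$ schools, $k$ new seats and no departures on which every conservative DSIC mechanism leaves $k$ seats idle. This holds, with probability one, even for mechanisms that are randomized or not fair.
\end{theorem}

Theorem~\ref{thm:main} bounds the idle seats by one half per school on average. No constant bound is possible for each school separately.

\begin{theorem}\label{thm:single}
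For every odd $m\ge3$ and every $\alpha\ge1$, there is an instance of Setting B2 with $m$ schools on which the following holds. Every deterministic DSIC mechanism that always outputs a fair matching with at most $\alpha$ times as many re-allocations as a minimum stable re-allocation leaves $\lfloor m/2\rfloor$ seats idle at a single school.
\end{theorem}

\subsection{Settings B1 and B2 together}

Each Type B setting now has a fair, conservative DSIC mechanism. Their combination does not, however many idle seats are allowed.

\begin{theorem}\label{thm:mixed}
If round $\cR_2$ may bring new students as well as new schools and seats, then no deterministic conservative DSIC mechanism always outputs a fair matching, even with three schools.
\end{theorem}

\section{Mechanisms for Type A}

\subsection{Excluded students}

A matching $X$ of round $\cR_1$ \emph{excludes} $s\in S$ if every school that finds $s$ acceptable is filled in $X$ with students who outrank her. In this case $s$ is unassigned, and the stability of $X$ does not depend on her list. Let $E$ be the set of students excluded by some stable matching. Let $\widehat M$ be the student-optimal stable matching after the list of every student in $E$ is replaced by one fixed complete list.

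\begin{lemma}\label{lem:excluded}
\leavevmode
\begin{enumerate}
\item The school-optimal matching $Z$ excludes every student of $E$. Hence $E\subseteq L$, and $E$ can be found in polynomial time.
\item Whether $s\in E$ does not depend on the list of $s$. If $s\in E$, then neither $E$ nor $\widehat M$ depends on it.
\item $M\succeq\widehat M$. If the students' lists are complete, then $E=L$ and $\widehat M=M$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Let a stable matching $X$ exclude $s$, and let $h$ find $s$ acceptable. Then $h$ is filled in $X$, and hence in $Z$. Suppose that some $t\in Z(h)$ does not outrank $s$. Then $t\notin X(h)$, so there is a student $u\in X(h)\setminus Z(h)$. She outranks $t$, and she wants $h$ in $Z$ because $X\succeq Z$. This contradicts the stability of $Z$. The Rural Hospitals Theorem now gives $E\subseteq L$.

\item Suppose that $s\in E$ changes her list, and let $E'$ be the resulting set. Since $Z$ remains stable, $E\subseteq E'$. In particular $s\in E'$, and the same argument in reverse gives $E'\subseteq E$. The definition of $\widehat M$ does not use her list.

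\item The matching $Z$ remains stable when the lists of $E$ are replaced, so $\widehat M$ leaves $E$ unassigned. The replacement lists are complete, so $\widehat M$ excludes all of $E$. It is therefore stable for the reported lists, and $M\succeq\widehat M$. If the reported lists are complete, then $M$ excludes all of $L$. Thus $E=L$, and $M$ is stable for the replaced lists, which gives $\widehat M\succeq M$. \qedhere
\end{enumerate}
\end{proof}

No DSIC mechanism can admit a student $s\in L\setminus E$. Indeed, append the missing schools to her list. She is still outside $E$, so $\cM_1$ now assigns her. As $\cM_1$ is DSIC, it assigns her to an appended school, where she must stay. If the longer list were her true one, she would gain by reporting the shorter.

\subsection{The mechanisms}

A student has a \emph{claim} at $h$ in $X$ if she is acceptable to $h$ and either $h$ has an empty seat in $X$ or she outranks a member of $X(h)$. Given $X$, this does not depend on her own list. The mechanism appears in Figure~\ref{fig:A}.

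\begin{figure}[htbp]
\begin{wbox}
\textsc{Truthful Extension}$(M,N)$:\\
\textbf{Input:} The instance of round $\cR_1$, its matching $M$, and the new students $N$.\\
\textbf{Output:} A stable extension $M'$.
\begin{enumerate}
\item Compute $E$ and $\widehat M$. For $s\in S\setminus E$, set $M'(s)\leftarrow M(s)$.
\item For $Min_NMax_L$, let $N_0$ be the set of new students with no claim in $\widehat M$. For the other objectives, let $N_0$ be empty.
\item Let $\Barr(h)$ be the highest-ranked at $h$ among $\emptyset$, the students of $N_0$, and the students of $S\setminus E$ who want $h$ in $\widehat M$.
\item Offer each $s\in E\cup N$ every school $h$ with $s\succ_h\Barr(h)$. Also offer each $s\in N$ every school at which she has a claim in $M$.
\item For $s\in E\cup N$, let $M'(s)$ be her favorite among her offers and $\emptyset$.
\end{enumerate}
\end{wbox}
\caption{Mechanism for round $\cR_2$ in Settings A1 and A2.}\label{fig:A}
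\end{figure}

\begin{lemma}\label{lem:A}
\textsc{Truthful Extension} outputs a stable extension, and together with $\cM_1$ it is DSIC.
\end{lemma}
\begin{proof}
Let $s$ want $h$ in $M'$. We first show that she has no claim at $h$ in $M$ and does not outrank $\Barr(h)$. If $s\in N$, both statements follow from Steps 4 and 5. If $s\in S$, then she wants $h$ in $M$, and the stability of $M$ gives the first statement. The second follows from Steps 4 and 5 if $s\in E$. Otherwise it follows from Step 3, since $M\succeq\widehat M$.

Consequently, $h$ is filled in $M$ with students who outrank $s$. Every student added to $h$ outranks either one of them or $\Barr(h)$, and so outranks $s$. Thus $M'$ is stable.

A student of $S\setminus E$ stays outside $E$ under every report, so her assignment is always that of the DSIC mechanism $\cM_1$. The offers to a student of $E$ do not depend on her list, by Lemma~\ref{lem:excluded}. The same is true of a new student.
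\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
\emph{$Max_L$ and $Max_{N\cup L}$.} Use \textsc{Truthful Extension}. On complete lists, $E=L$ and $\widehat M=M$. The students who define the barriers cannot be moved, so any student admitted by a stable extension outranks some barrier. The mechanism admits all such students.

\emph{$Min_NMax_L$ with $|S|\ge c(H)$.} This condition does not depend on the reports. Use \textsc{Truthful Extension} again. On complete lists, $M$ fills every school, so every stable extension admits all of $N\setminus N_0$. The mechanism admits no other new student. In any stable extension that leaves $N_0$ unassigned, an admitted student of $L$ outranks some barrier, and the mechanism admits all such students.

\emph{$Min_NMax_L$ with $|S|<c(H)$.} Keep $M$ on $S$, and run Deferred Acceptance on $N$ in the following market. School $h$ has $c(h)-|M(h)|$ ordinary seats. A new student who outranks a member of $M(h)$ also has a private seat at $h$. This is a school of capacity one that accepts only her, and she ranks it immediately after $h$. Let $M'$ be the resulting assignment. Theorem~\ref{thm:classic} gives DSIC.

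If $s\in S\cup N$ wants $h$ in $M'$, then she outranks no member of $M(h)$, and hence no holder of a private seat at $h$. All ordinary seats of $h$ are held by students who outrank her; if $s\in S$, there are no such seats. So $M'$ is a stable extension.

On complete lists, $L$ is empty. Let $Y$ be any stable extension, let $P=\{s\in N: M'(s)\succ_s Y(s)\}$, and let $T=\{M'(s):s\in P\}$. Take $s\in P$ and $h=M'(s)$. Since $s$ wants $h$ in $Y$, she outranks no member of $M(h)$, so her seat is ordinary. No private seat at $h$ is in use, because its holder would outrank $s$ and prefer an ordinary seat. Hence $|M'(h)|\le c(h)\le|Y(h)|$. Every $t\in Y(h)$ outranks $s$, so $M'(t)=h$ or $t\in P$. It follows that $Y(T)\subseteq M'(T)$, and comparing sizes gives equality. Thus $Y$ assigns every student of $P$, and therefore every student assigned by $M'$.
\end{proof}

\section{The Mechanism for Type B}

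In this section, $S$ is the set of students present in round $\cR_2$, and $c=c_2$.

\subsection{One market for each student}

The \emph{doubled market} $I^*$ has two \emph{copies}, $s'$ and $s''$, of every student $s$. Both have the list of $s$. In the list of each school, $s$ is replaced by $s'$ followed immediately by $s''$. School $h$ has capacity $2c(h)-1$.

\begin{definition}
The \textbf{market of student $s$}, denoted $I_s$, is $I^*$ with the copy $s''$ removed. Let $X_s$ be its student-optimal stable matching, and define $F(s)=X_s(s')$.
\end{definition}

The mechanism is given in Figure~\ref{fig:B}. The next lemma says that what a student gets in her own market is bounded below by what her copies get in anybody else's.

\begin{figure}[htbp]
\begin{wbox}
\textsc{Half Seats}$(M,c)$:\\
\textbf{Input:} The matching $M$ and the instance of round $\cR_2$.\\
\textbf{Output:} A fair matching $M'$ with at most $\lfloor m/2\rfloor$ idle seats.
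\begin{enumerate}
\item For each student $s$:
\begin{enumerate}
\item Form $I_s$, with one copy of $s$, two copies of every other student, and capacities $2c(h)-1$.
\item Run student-proposing Deferred Acceptance on $I_s$, and let $F(s)$ be the assignment of $s'$.
\end{enumerate}
\item Return $M'=M\vee F$.
\end{enumerate}
\end{wbox}
\caption{Mechanism for round $\cR_2$ in Setting B2.}\label{fig:B}
\end{figure}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $s$ and $t$ be distinct students.
\begin{enumerate}
\item $F(t)\succeq_t X_s(t'')$.
\item If $X_s(t'')=F(s)\neq\emptyset$, then $F(t)\succeq_t X_s(t')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The market $I_t$ is obtained from $I_s$ by removing $t''$ and adding $s''$. By Lemma~\ref{lem:dominate}, it suffices in each part to exhibit a fair matching of $I_t$ in which $t'$ does at least as well as claimed.
\begin{enumerate}
\item Let $h=X_s(t'')$; we may assume $h\ne\emptyset$. For each school that is wanted in $X_s$, \emph{prune} its list: declare unacceptable the highest-ranked copy that wants it, and every copy of $I^*$ ranked lower. Only a final segment of each list is removed, so any stable matching of the pruned version of $I_t$ is fair in $I_t$ itself.

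Run Deferred Acceptance on the pruned version of $I_t$, letting $s''$ start last. Any other copy $p$ is unacceptable at all schools that she prefers to $X_s(p)$. If $X_s(p)$ is a school, then she has not been pruned there, because $X_s$ is fair. Hence, just before $s''$ starts, the tentative matching is $X_s$ without $t''$. In particular, $h$ has an empty seat.

From then on, only one copy is proposing at any time. The run therefore ends as soon as $h$ receives a proposal from an acceptable copy, if it has not ended earlier. So $h$ never rejects an acceptable copy. The copy $t'$ is acceptable to $h$, since she outranks $t''\in X_s(h)$. Thus $t'$ ends at $h$ or at a school she prefers.

\item Let $h=X_s(t'')=X_s(s')$. In $X_s$, give the seat of $t''$ to $s''$. The result is a matching of $I_t$ in which $t'$ keeps $X_s(t')$. Any violation of fairness must involve $s''$. She wants the same schools as $s'$ and ranks below $s'$, so she has no justified envy. A copy that wants $h$ ranks below $s'$ at $h$. Since $s''$ immediately follows $s'$, that copy also ranks below $s''$. Hence the matching is fair. \qedhere
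\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:matching}
$F$ is a fair matching for the capacities $c$.
\end{lemma}
\begin{proof}
All pairs in $F$ are mutually acceptable. Suppose that $F(s)=h$ and $t\succ_h s$. Both copies of $t$ outrank $s'$ at $h$, so the fairness of $X_s$ gives
\begin{equation}\label{eq:both}
X_s(t')\succeq_t h \qquad\text{and}\qquad X_s(t'')\succeq_t h .
\end{equation}
By Lemma~\ref{lem:exchange}(1), $F(t)\succeq_t h$. This proves fairness.

For the capacities, let $s$ be the lowest-ranked student in a nonempty set $F(h)$, and let $t$ be any other member. By \eqref{eq:both} and Lemma~\ref{lem:exchange}(1),
\[
h=F(t)\succeq_t X_s(t'')\succeq_t h,
\]
so $X_s(t'')=h=F(s)$. Now Lemma~\ref{lem:exchange}(2) applies and gives $h=F(t)\succeq_t X_s(t')\succeq_t h$. Therefore $X_s(h)$ contains $s'$ and both copies of every other member of $F(h)$. It follows that $2|F(h)|-1\le 2c(h)-1$.
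\end{proof}

\subsection{Re-allocations and idle seats}

The half seat withheld at each school keeps $F$ below the whole lattice of stable matchings.

\begin{lemma}\label{lem:below}
Every stable matching $Y$ of round $\cR_2$ satisfies $Y\succeq F$.
\end{lemma}
\begin{proof}
Suppose that $F(s)\succ_s Y(s)$. Call a copy in $I_s$ of a student $u$ \emph{improved} if she prefers her assignment in $X_s$ to $Y(u)$. Let $T$ be the set of schools that hold an improved copy in $X_s$. Since $s'$ is improved, $F(s)\in T$.

Let $h\in T$ hold an improved copy of $u$. Then $u$ wants $h$ in $Y$, so $Y(h)$ consists of $c(h)$ students who all outrank $u$. Let $p$ be a copy in $I_s$ of one of them. Since $X_s$ is fair, either $X_s(p)=h$ or $p$ is improved. In both cases $X_s(p)\in T$.

Thus $X_s$ places in $T$ every copy in $I_s$ of the $c(T)$ students of $Y(T)$. The schools of $T$ have $2c(T)-|T|$ seats in $I_s$. If $Y(s)\notin T$, there are $2c(T)$ such copies, which is too many. If $Y(s)\in T$, there are $2c(T)-1$. But then $T$ contains the two distinct schools $F(s)$ and $Y(s)$, so this is again too many.
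\end{proof}

\begin{lemma}\label{lem:idle}
$\idle(F)\le\lfloor m/2\rfloor$.
\end{lemma}
\begin{proof}
Let $X$ be a stable matching of $I^*$, and let $W$ be the set of schools wanted in $X$. Removing $s''$ from $X$ leaves a fair matching of $I_s$. By Lemma~\ref{lem:dominate} and the fairness of $X$,
\[
F(s)\succeq_s X(s')\succeq_s X(s'')\qquad\text{for every }s.
\]
Hence every school wanted in $F$ lies in $W$. Moreover, if a copy $p$ of $s$ has $X(p)\in W$, then $F(s)\in W$, because either $F(s)=X(p)$ or $p$ wants $F(s)$ in $X$.

The schools of $W$ are filled in $X$, so they hold $2c(W)-|W|$ copies. These belong to at least $c(W)-|W|/2$ students, all of whom are in $F(W)$. Since $F$ respects the capacities,
\[
\idle(F)\le c(W)-|F(W)|\le |W|/2\le m/2 .
\]
The lemma follows because $\idle(F)$ is an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textsc{Half Seats} makes at most $n$ runs of Deferred Acceptance, each taking $O(nm)$ time.

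The restriction of $M$ to the remaining students is a fair matching for the capacities $c_2$. Property 1 follows from Lemmas~\ref{lem:matching} and~\ref{lem:join}.

If $M'(s)\ne M(s)$, then $F(s)\succ_s M(s)$. By Lemma~\ref{lem:below}, every stable matching $Y$ of round $\cR_2$ has $Y(s)\succ_s M(s)$. This proves Property 2.

Every school wanted in $M$ was filled in round $\cR_1$, so the restriction of $M$ has at most $k$ idle seats in round $\cR_2$. Since $M'\succeq M$ and $M'\succeq F$, Lemmas~\ref{lem:mono} and~\ref{lem:idle} give Property 3.

Finally, fix the reports of all students other than $s$. Her report enters $I_s$ only as the list of the single participant $s'$. By Theorem~\ref{thm:classic}, a misreport improves neither $F(s)$ nor $M(s)$. She always receives one of these two outcomes, and when truthful she receives the better. Hence $(\cM_1,\cM_2)$ is DSIC.
\end{proof}

Apart from the bound $k$, this proof uses only that the previous matching is fair and was chosen by a DSIC mechanism. By induction, idle seats therefore do not accumulate over further rounds.

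\begin{corollary}
Consider any number of rounds in which capacities only grow and students only leave, independently of the reports. Apply \textsc{Half Seats} in each round after the first. Then every round's assignment is DSIC, is fair, has at most $\lfloor m/2\rfloor$ idle seats, and moves a student from her previous school only if every stable matching of that round would.
\end{corollary}

\section{Lower Bounds}

The first construction uses the classical two-by-two market with opposed preferences, which also underlies the example for Setting B2 in \cite{GLMV}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $i=1,\dots,k$, take an old school $g_i$ and a new school $h_i$, each with one seat, and two students $x_i$ and $y_i$. The lists are
\[
x_i:(h_i),\qquad y_i:(g_i,h_i),\qquad g_i:(x_i,y_i),\qquad h_i:(y_i,x_i).
\]
Add $m-2k$ old schools that nobody finds acceptable. Round $\cR_1$ assigns each $y_i$ to $g_i$. Adding the pairs $(x_i,h_i)$ gives a stable matching, so a conservative mechanism keeps each $y_i$ at $g_i$.

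Now change the list of one student $x_i$ to $(h_i,g_i)$. Round $\cR_1$ assigns her to $g_i$ and leaves $y_i$ unassigned. Adding $(y_i,h_i)$, and $(x_j,h_j)$ for $j\ne i$, gives a stable matching. So the mechanism keeps $x_i$ at $g_i$.

Suppose that $x_i$ obtains $h_i$ with probability $p>0$ in the original instance. With true list $(h_i,g_i)$ and utilities $1$, $p/2$ and $0$ for $h_i$, $g_i$ and $\emptyset$, she would gain by reporting $(h_i)$. Hence $p=0$. In the original instance, every $h_i$ is thus empty and wanted.
\end{proof}

In the next construction, one student's report in round $\cR_1$ decides whether many such refusals take place, and all the refused students turn to the same school.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $m=2r+1$, and fix an integer $K>\alpha r$. For $i=1,\dots,r$ there are old schools $f_i$ and $g_i$, each with $K+1$ seats in both rounds. A new school $h$ has $r$ seats. The students are $x_0,\dots,x_r$, together with groups $A_i$ of size $K$ and $B_i$ of size $K+1$. The order within each group is arbitrary. For $1\le i\le r$, with $g_{r+1}$ omitted, the lists are
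\[
\begin{array}{ll@{\qquad\qquad}ll}
A_i: & (g_i,f_i) & g_i: & (x_{i-1},B_i,A_i,x_i)\\
B_i: & (f_i,g_i) & f_i: & (x_i,A_i,B_i)\\
x_i: & (g_i,h,g_{i+1}) & h: & (x_1,\dots,x_r,x_0).
\end{array}
\]
Student $x_0$ reports $(h,g_1)$ in profile $P$ and $(h)$ in profile $Q$. Profile $P_i$ is obtained from $P$ by changing the list of $x_i$ to $(g_i,f_i)$.

\emph{Profile $P_i$.} In round $\cR_1$, student $x_{j-1}$ displaces $x_j$ from $g_j$ for $j=1,\dots,i$. The $2K+3$ students in $\{x_{i-1},x_i\}\cup A_i\cup B_i$ then compete for the $2K+2$ seats of $f_i$ and $g_i$. Student $x_{i-1}$ is first at $g_i$, and $x_i$ and $A_i$ are the first $K+1$ at $f_i$. So a member of $B_i$ is unassigned. By fairness, $x_i$ and all of $A_i$ are at $f_i$, and $g_i$ holds $x_{i-1}$ and the rest of $B_i$. The other groups, and the students $x_j$ with $j>i$, get their first choices.

In round $\cR_2$, move $x_0$ to $h$, move $x_j$ to $g_j$ for $1\le j<i$, and admit the unassigned member of $B_i$ to $g_i$. Every student outside $\{x_i\}\cup A_i\cup B_i$ now has her first choice. The schools $f_i$ and $g_i$ are filled with students who outrank all those wanting them. This matching is stable and re-allocates $i\le r$ students.

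The mechanism therefore re-allocates fewer than $K$ students, so some member of $A_i$ stays at $f_i$. By fairness, $x_i$ does not get $g_i$.

\emph{Profile $P$.} By DSIC, $x_i$ does not get $g_i$ here either, for any $i\ge1$. If $x_0$ were assigned to $h$, fairness would put $x_1,\dots,x_r$ there too, exceeding its capacity. So $x_0$ does not get $h$.

\emph{Profile $Q$.} By DSIC, $x_0$ does not get $h$ here either. All other students get their first choices in round $\cR_1$, and adding $(x_0,h)$ gives a stable matching. So the mechanism moves nobody, and all $r$ seats of $h$ are idle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Round $\cR_1$ has students $a,b,x$ and schools $f,g$ with one seat each. In round $\cR_2$, school $f$ grows to three seats, a school $h$ opens with two seats, and students $u_1,u_2,v$ arrive. The lists are
\[
a:(g,f),\qquad b:(f,g),\qquad x,v:(h,f),\qquad u_1,u_2:(f,h),
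\]
\[
f:(x,a,v,u_1,u_2,b),\qquad g:(b,a),\qquad h:(u_1,u_2,x,v).
\]
Round $\cR_1$ assigns $x$ to $f$ and $b$ to $g$. In round $\cR_2$, assigning $\{x,a,v\}$ to $f$, $b$ to $g$ and $\{u_1,u_2\}$ to $h$ fills every school with its top students. This matching is stable and moves nobody, so $x$ stays at $f$.

Suppose that $x$ reports $(h)$ instead. Round $\cR_1$ assigns $a$ to $g$ and $b$ to $f$. In round $\cR_2$, all students can have their first choices and nobody needs to move, so $b$ stays at $f$. By DSIC, $x$ does not get $h$, and by fairness neither does $v$. But $v$, $u_1$ and $u_2$ all outrank $b$ at $f$, so fairness puts all three at $f$. Then $f$ holds four students, a contradiction.
\end{proof}

\section{Discussion}

In Setting B2, the worst-case cost of combining incentive compatibility with the absence of needless moves is exactly $\lfloor m/2\rfloor$ idle seats. Our incentive guarantees concern individual students, and we do not know what protection against coalitions would cost. Our lower bounds use incomplete lists. Exact stability is unattainable even with complete lists, by the example in \cite{GLMV}, but the optimal number of idle seats in that case remains open. Finally, the markets $I_s$ are very similar to one another. Can all the values $F(s)$ be found in about the time of one run of Deferred Acceptance?

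\end{document}
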